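# Global and Local Geodesic Distance Estimation for Arbitrary Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

UMAP and GLoMAP model the data as a uniform sample from a manifold whose metric is a local rescaling of the Euclidean one. Kim and Wang proved that the local distance of GLoMAP is consistent inside a flat patch on which the rescaling is constant. We remove the patch assumption and pass from local to global distances. We construct a shortest path estimator that, given only the dimension, is strongly consistent for every positive density on every unknown closed manifold of dimension $d\ge2$. The density $f$ may be nowhere continuous, unbounded, and arbitrarily close to zero. More generally, the distance with length element $\phi(f)\,ds$ has such an estimator if and only if $\phi$ is concave. Thus the GLoMAP metric can always be learned, while the Fermat distance cannot. We also prove that the original global distance of GLoMAP is consistent under a weak oscillation condition whose order is sharp.

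## 1 Introduction

Most nonlinear methods for visualizing high-dimensional data start from a matrix of estimated distances. UMAP (McInnes et al., 2018) and GLoMAP (Kim and Wang, 2024) share a proposal for what these distances should be. The data are regarded as uniform on a manifold $M$ under a locally rescaled Euclidean metric. If $M$ has dimension $d$ and the data have density $f$, this amounts to the length element $f^{1/d}ds$. Every positive density arises in this way.

The available guarantees cover a small part of this model. The main theorem of Kim and Wang (2024, Theorem 2) concerns distances from one point, within a flat neighborhood on which $f$ is constant. They describe their global distance, which is what the algorithm uses, as a heuristic. This leads to our question: can the geodesic distance of the model be recovered across the whole manifold, with no regularity assumption on the density?

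The difficulty is that a shortest path may run through a set of very small volume. An estimate of $f$ that is accurate on average can therefore create false shortcuts, and a continuous estimate cannot converge uniformly to a discontinuous density. We avoid uniform estimation. By Jensen's inequality, averaging $f$ over balls of a common radius can only increase the average cost of travel. Provided that the edges of the graph are much shorter than this radius, no false shortcut survives in the limit.

Our contributions are the following.

1. We give a variant of the GLoMAP distance that is almost surely consistent for every positive density (Theorem 1). At continuity points of $f$, its relative error vanishes at all scales at once (Corollary 1).
2. We determine exactly which density-based distances can be learned in this generality (Theorems 1 and 2). We also show that two restrictions in Theorem 1 cannot be dropped for any estimator (Proposition 1).
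3. We prove that the unmodified GLoMAP distance is consistent for continuous, piecewise continuous and $W^{1,d-1}$ densities bounded away from zero and infinity. It fails for a density just outside our sufficient condition (Theorem 3).

Section 2 reviews earlier work, Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background and the Related Work

Let $X=\{x_1,\dots,x_n\}\subset M\subset\mathbb R^p$ be the data. A fixed finite set of query points of $M$ may be adjoined to $X$ in all our consistency results. Write $B(x,t)=\{z\in M:\|z-x\|\le t\}$, and let $N(x,t)$ count the points of $X\setminus\{x\}$ in $B(x,t)$. The volume of the unit ball of $\mathbb R^d$ is $\omega$.

### 2.1 Global methods

Bernstein et al. (2000) proved that the graph distances of Isomap approximate the distance of the induced metric $g^*$. Locally rescaled edges were introduced by de Silva and Tenenbaum (2002) for conformal embeddings. Sajama and Orlitsky (2005) combined shortest paths with a kernel density estimate. Alamgir and von Luxburg (2012) obtained the length element $f^{1/d}ds$ from unweighted nearest neighbor graphs. The Fermat distance, with length element $f^{-\beta}ds$ for some $\beta>0$, is studied by Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023), and is extended by Gallo et al. (2026). These density-based results assume that $f$ is at least continuous and bounded below.

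The closest recent work is Taupin (2026). It gives convergence rates on sets of positive reach for a Lipschitz conformal factor that is bounded below and is known or estimated in the supremum norm. Taupin and Chazal (2025) allow irregular measures, but their target is a distance smoothed at a fixed mass level. To our knowledge, no earlier result recovers the unsmoothed distance for all densities, that is, with universal consistency in the sense of Stone (1977). Unlike several of these works, we give no rates.

### 2.2 Local methods

Let $X_{(k)}(x)$ be the $k$th nearest neighbor of $x$. GLoMAP sets

$$
\hat\sigma_x^2=\frac1K\sum_{k=1}^K\|x-X_{(k)}(x)\|^2,\qquad
\hat d_{\rm loc}(x,y)=\frac{\|x-y\|}{\min\{\hat\sigma_x,\hat\sigma_y\}}. \tag{1}
$$

Two points are joined when one is among the $K$ nearest neighbors of the other, and $\hat d_{\rm glo}$ is the shortest path distance for the weights $\hat d_{\rm loc}$.

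Kim and Wang assume that the sample is uniform on a compact manifold $(M,g)$. They also assume that $x$ has a flat convex neighborhood $U_x$ on which $g=\lambda_xg^*$ for a constant $\lambda_x$. For $K=\lceil mn\rceil$ with a small fixed $m$, they show that the ratio of $\|x-y\|/\hat\sigma_x$ to the geodesic distance converges in probability to a constant, uniformly over $y\in U_x$. The patch assumption can hold at every point of a connected manifold only if the density is constant.

## 3 Methodology

We keep the form of (1), but use two radii: a radius $h$ for measuring the local scale, and a much smaller radius $\epsilon$ for drawing edges. Both must exceed the covering radius

$$
\eta=\max_{z\in M}\operatorname{dist}(z,X).
$$

For an arbitrary density, $\eta$ may tend to zero arbitrarily slowly, so it has to be estimated.

Call $t>0$ *filled* if for every $x\in X$ there is a $d$-dimensional linear subspace $\Lambda$ such that every point $x+v$, with $v\in\Lambda$ and $\|v\|\le t$, is within $t/10$ of $X$. A data point on the rim of a hole fails this test at scales below the size of the hole. The test is in the spirit of the geometric scale selection of Divol (2021), which uses a different criterion.

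Let $\phi:(0,\infty)\to(0,\infty)$ be continuous. The GLoMAP model is the case $\phi(t)=t^{1/d}$.

**Algorithm 1** (Global distance construction with two radii)

1. Let $\hat\eta$ be the smallest filled number in $\{1,\frac12,\frac14,\dots\}$, or $1$ if there is none. Set $\epsilon=\hat\eta^{2/3}$ and $h=\hat\eta^{1/3}$.
2. For $x\in X$, set
$$
\tilde f(x)=\frac{N(x,h)+\log^2n}{n\omega h^d},\qquad \tilde\sigma_x=\frac1{\phi(\tilde f(x))}.
$$
3. Join $x,y\in X$ when $\|x-y\|\le\epsilon$, with weight $\tilde d_{\rm loc}(x,y)=\|x-y\|/\min\{\tilde\sigma_x,\tilde\sigma_y\}$.
4. Return the shortest path distance $\tilde d_{\rm glo}$.

The inputs are $X$, $d$ and $\phi$. We make no claim about the computational cost of Step 1.

## 4 Theoretical Analysis

### 4.1 Geodesic distance for a measurable density

We use the following assumptions.

- **B1.** $M$ is a compact connected smooth submanifold of $\mathbb R^p$ without boundary, of dimension $d\ge2$.
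- **B2.** The data are i.i.d. from a law $\mathbb P$ that has a positive measurable density $f$ with respect to the volume of $g^*$.

Assumption B2 says that the sample is uniform for $g=\lambda g^*$, where $\lambda$ is any positive measurable function giving finite volume. The total volume is not identifiable. When it is normalized to one, $\sqrt\lambda=f^{1/d}$.

Put $\rho=\phi(f)$. The quantity $\inf_\gamma\int_\gamma\rho$ can change when $f$ is altered on a null set, so it is not a function of $\mathbb P$. We use the standard intrinsic distance of a measurable metric (see De Cecco and Palmieri, 1991; Norris, 1997). Let $A_tu(x)$ be the average of $u$ over $B(x,t)$, and define

$$
\mathcal U=\{u\in W^{1,1}(M):|\nabla u|\le\rho\ \text{a.e.}\},\qquad
d_M(x,y)=\sup_{u\in\mathcal U}\{u(y)-u(x)\}. \tag{2}
$$

Here $u(x)$ means $\lim_{t\to0}A_tu(x)$, and gradients and volumes $|\cdot|$ refer to $g^*$. For continuous $\rho$, (2) is the usual geodesic distance of $\rho^2g^*$. For bounded $\rho$, the members of $\mathcal U$ are Lipschitz and (2) is defined everywhere.

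For concave $\phi$, call a set $S\subset M$ *regular* if

$$
\lim_{r\to0}\ \sup_{x\in S}W_r(x)=0,\qquad\text{where } W_r(x)=\int_0^r\phi(A_tf(x))\,dt .
$$

Section S1.1 shows that $d_M$ is a well-defined bounded pseudo-metric on each regular set. The sets $S_L=\{x:\sup_tA_tf(x)\le L\}$ are regular, and $\mathbb P(S_L)\to1$ as $L\to\infty$ by Lebesgue's differentiation theorem. The whole of $M$ is regular if $f$ is bounded. For $\phi(t)=t^{1/d}$ it suffices that $f\in L^q$ for some $q>1$, since then $A_tf\le Ct^{-d/q}$ for small $t$.

### 4.2 Universal consistency of the global distance

**Theorem 1.** *Assume B1 and B2, and let $\phi$ be concave. Almost surely, for every regular set $S$,*

$$
\max_{x,y\in X\cap S}\big|\tilde d_{\rm glo}(x,y)-d_M(x,y)\big|\longrightarrow0 .
$$

*In particular, for every positive density, $\tilde d_{\rm glo}(x_i,x_j)\to d_M(x_i,x_j)$ almost surely for all $i$ and $j$. If $M$ is regular, the convergence is uniform over all pairs.*

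**Proof.** See Section S1.2.

Concavity cannot be removed, even when the manifold is known and the density is bounded above and below.

**Theorem 2.** *Let $M$ satisfy B1, and let $\phi$ be continuous and not concave. For every sequence of measurable maps $D_n:M^n\to\mathbb R$, there is a positive density taking finitely many values under which $D_n(x_1,\dots,x_n)$ does not converge in probability to $d_M(x_1,x_2)$.*

**Proof.** See Section S1.3.

Hence a universally consistent estimator exists if and only if $\phi$ is concave. For the length elements $f^\alpha ds$, this means $0\le\alpha\le1$. The range contains Isomap ($\alpha=0$) and GLoMAP ($\alpha=1/d$), and excludes every Fermat distance ($\alpha<0$).

Theorem 1 excludes boundaries and restricts uniformity to regular sets. Neither restriction can simply be dropped.

**Proposition 1.** *Let $\phi(t)=t^{1/d}$.*

*(a) If the unknown manifold may have a boundary, no estimator of $d_M(x_1,x_2)$ is consistent in probability for all manifolds and all positive densities.*

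*(b) Under B1 and B2, no estimator of the matrix $(d_M(x_i,x_j))_{i,j\le n}$ has a maximal error that tends to zero in probability for all manifolds and all densities.*

**Proof.** See Section S1.6.

### 4.3 The original GLoMAP distance

Now let $\phi(t)=t^{1/d}$ and

$$
c_n=\sqrt{\frac d{d+2}}\,\Big(\frac K{n\omega}\Big)^{1/d}.
$$

Let $\Omega_s(z)$ be the average of $|f-A_sf(z)|$ over $B(z,s)$, and consider the condition

$$
|\{z:\Omega_s(z)>\theta\}|=o(s^{d-1})\quad\text{as } s\to0,\ \text{for every }\theta>0. \tag{3}
$$

It says that the set where $f$ oscillates at scale $s$ is too small to fill a tube of radius $s$ around a curve. We call $f$ *piecewise continuous* if $M$ has a finite smooth triangulation such that, in the interior of each $d$-simplex $Q$, $f$ agrees with a function $f_Q$ continuous on the closed simplex.

**Theorem 3.** *Assume B1 and B2, with $0<f_-\le f\le f_+<\infty$ for constants $f_\pm$. Let $K/\log n\to\infty$ and $K/n\to0$.*

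*(a) Almost surely, $\limsup_n\max_{x,y\in X}\{c_n\hat d_{\rm glo}(x,y)-d_M(x,y)\}\le0$.*

*(b) If $f$ satisfies (3) or is piecewise continuous, then almost surely*
$$
\max_{x,y\in X}|c_n\hat d_{\rm glo}(x,y)-d_M(x,y)|\to0 .
$$
*Condition (3) holds if $f$ is continuous or $f\in W^{1,d-1}(M)$.*

*(c) There are $M$ and $f$ as above, nonempty open sets $U,U'$, and $c>0$ with the following properties. The density is smooth off a line segment, satisfies (3) with $O(s^{d-1})$ in place of $o(s^{d-1})$, and belongs to $W^{1,q}$ whenever $1\le q<d-1$. For every sequence $K$ as above, almost surely for all large $n$,*
$$
c_n\hat d_{\rm glo}(x,y)\le d_M(x,y)-c\qquad\text{for all }x\in X\cap U,\ y\in X\cap U' .
$$

**Proof.** See Section S1.4.

**Remark 1.** GLoMAP uses the same neighborhood to measure the scale and to draw edges. In (c), a path steps from one trough of the density to the next and never pays for the crests between them. The requirement $\epsilon\ll h$ in Algorithm 1 prevents this.

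### 4.4 Local geodesic distance

The theorem of Kim and Wang controls a relative error, which stays informative for nearby points. Our results can be put in that form.

**Corollary 1.** *Let $F\subset M$ be a compact set of continuity points of $f$. In the setting of Theorem 1, almost surely, for every regular $S$,*

$$
\max_{x\in X\cap F,\ y\in X\cap S,\ y\ne x}\Big|\frac{\tilde d_{\rm glo}(x,y)}{d_M(x,y)}-1\Big|\longrightarrow0 .
$$

*In the setting of Theorem 3(b), the same holds for $c_n\hat d_{\rm glo}$ with $S=M$.*

**Proof.** See Section S1.5.

Take $F=\{x\}$ for a query point $x$. The flat patch of constant scale is then replaced by continuity at the single point $x$. The point $y$ is no longer confined to a neighborhood of $x$, and the convergence is almost sure.

## 5 Conclusion

On a closed manifold, the geodesic distance behind UMAP and GLoMAP can be learned for every positive density. Among density-based distances, this property is equivalent to concavity. The original GLoMAP distance is consistent for a wide class of densities but not for all of them, and a construction with two radii repairs it. We have not treated noise, an unknown dimension, or a bounded number of neighbors. Condition (3) is sharp in order but not necessary, and we do not characterize all densities for which the original distance is consistent.

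# Appendix

## S1 Proofs of Theorems and Propositions

### S1.1 Preliminaries

Constants $C$ and terms $o(1)$ are uniform in the points and test functions involved. All radii are below a threshold depending on $M$. For a positive continuous $w$, let $d_w(x,y)=\inf_\gamma\int_\gamma w$, over curves in $M$ from $x$ to $y$. Let $d_*$ be the geodesic distance of $g^*$.

**Geometry.** By B1,

$$
|B(x,t)|=(1+O(t))\,\omega t^d,\qquad \|x-y\|\le d_*(x,y)\le(1+C\|x-y\|)\|x-y\| .
$$

For $w\in L^1$, the function $A_tw$ is continuous and tends to $w$ almost everywhere and in $L^1$ as $t\to0$. Small balls are uniformly bi-Lipschitz to Euclidean balls, so they satisfy the Poincaré inequality

$$
A_t|u-A_tu(x)|(x)\le Ct\,A_t|\nabla u|(x). \tag{S1}
$$

Put $J_rw(x)=\int_0^rA_tw(x)\,dt$. By (S1),
$$
|A_{t/2}u(x)-A_tu(x)|\le C\int_t^{2t}A_\tau|\nabla u|(x)\,d\tau .
$$
Sum this over $t=2^{-k}r$. Whenever $J_{2r}|\nabla u|(x)$ is finite, the limit $u(x)$ exists and

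$$
|u(x)-A_ru(x)|\le C\,J_{2r}|\nabla u|(x). \tag{S2}
$$

**Concavity.** A positive concave $\phi$ on $(0,\infty)$ is nondecreasing and satisfies $\phi(at)\le a\phi(t)$ for $a\ge1$. Hence $\rho\in L^1$, and Jensen's inequality gives

$$
A_t\rho\le\phi(A_tf),\qquad J_r\rho\le W_r. \tag{S3}
$$

For fixed $r$, the Poincaré inequality on $M$ bounds the oscillation of $A_ru$ uniformly over $u\in\mathcal U$. With (S2) and (S3), this shows that $d_M$ is defined and bounded on each regular set.

**Sampling.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) for the balls of $\mathbb R^p$. It gives a constant $C$ such that, with probability at least $1-n^{-2}$, for all $x$ and $t$,

$$
|N(x,t)-n\mathbb P(B(x,t))|\le C\sqrt{n\mathbb P(B(x,t))\log n}+C\log n. \tag{S4}
$$

Adding or removing a bounded number of points only changes $C$. Almost surely, (S4) holds for all large $n$, and $\eta\to0$ because $\mathbb P$ has full support. The proofs of Theorems 1 and 3 are deterministic on this event.

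The first lemma uses the Riemannian convolution of Greene and Wu (1979).

**Lemma 1.** *For $u\in W^{1,1}(M)$ and small $s$, there is $u_s\in C^1(M)$ with*
$$
|\nabla u_s|\le(1+Cs)A_s|\nabla u|,\qquad |u_s-u|\le CJ_{2s}|\nabla u|,
$$
*the second bound holding wherever its right side is finite.*

**Proof.** Let $u_s(x)$ be the average of $u(\exp_x(sv))$ over the unit ball of $T_xM$. Suppose first that $u$ is smooth. Let $\gamma$ be a unit speed geodesic and $v(t)$ a parallel field along it with $|v|\le1$. The curve $t\mapsto\exp_{\gamma(t)}(sv(t))$ has speed $1$ when $s=0$, and hence speed at most $1+Cs$ by smoothness and compactness. The geodesic ball of radius $s$ lies in $B(x,s)$, and the Jacobian of $\exp_x$ on it is $1+O(s)$. Differentiating under the average gives the first bound. It extends to $W^{1,1}$ by smooth approximation.

Next, $u_s(x)$ is the mean of $u$ under a probability density on $B(x,s)$ bounded by $Cs^{-d}$. The second bound therefore follows from (S1) and (S2). ∎

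The next lemma is a weighted form of the sampling argument of Bernstein et al. (2000).

**Lemma 2.** *Let $\eta\le\epsilon/4$. Suppose that a graph on $X$ joins all $a,b$ with $\|a-b\|\le\epsilon$, with weight $\|a-b\|\max\{\varrho(a),\varrho(b)\}$. Let $\gamma$ be a curve in $M$ from $x\in X$ to $y\in X$, and suppose that $\varrho(a)\le w(z)$ whenever $z\in\gamma$ and $a\in X\cap B(z,\epsilon)$. Then the graph distance from $x$ to $y$ is at most $(1+8\eta/\epsilon)\int_\gamma w$.*

**Proof.** If $\gamma$ has length at most $\epsilon/2$, use the edge $(x,y)$. Otherwise cut $\gamma$ into arcs of a common length $\ell\in[\epsilon/4,\epsilon/2]$, and move each cut point to a nearest point of $X$. Two consecutive points are at distance at most $\ell+2\eta\le\epsilon$, and both are within $\epsilon$ of every point of their arc. Their edge has weight at most $(\ell+2\eta)\inf_{\rm arc}w\le(1+8\eta/\epsilon)\int_{\rm arc}w$. ∎

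**Lemma 3.** *Let $w_n$ be positive and continuous, with $w_n\to\rho$ in $L^1$. Suppose that $\lim_{r\to0}\limsup_n\sup_SJ_r(w_n+\rho)=0$. Then $\limsup_n\sup_{S\times S}(d_{w_n}-d_M)\le0$.*

**Proof.** Choose a subsequence and points $y_n,z_n\in S$ along which the upper limit is approached. Let $v_n$ be $d_{w_n}(y_n,\cdot)$ minus its mean over $M$. Then $|\nabla v_n|\le w_n$, so by the Poincaré inequality and Rellich's theorem a further subsequence converges in $L^1$ to some $u$. For each smooth vector field $\xi$ we obtain $|\int u\operatorname{div}\xi|\le\int\rho|\xi|$. The distributional gradient of $u$ is thus a measure dominated by $\rho$ times the volume, so $u\in\mathcal U$.

For fixed $r$, $A_rv_n\to A_ru$ uniformly. Applying (S2) to $v_n$ and to $u$ gives
$$
d_{w_n}(y_n,z_n)=v_n(z_n)-v_n(y_n)\le u(z_n)-u(y_n)+C\sup_SJ_{2r}(w_n+\rho)+o(1).
$$
Since $u(z_n)-u(y_n)\le d_M(y_n,z_n)$, it remains to let $n\to\infty$ and then $r\to0$. ∎

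**Lemma 4.** *There is $t_0>0$, depending only on $M$, such that $\eta\le t_0/40$ implies $2\eta\le\hat\eta\le40\eta$.*

**Proof.** By B1 we can choose $t_0\le1$ with two properties, for all $x\in M$ and $t\le t_0$. Every point of $B(x,2t)$ is within $t/20$ of $x+T_xM$. Every point of $x+T_xM$ within $t$ of $x$ is within $t/20$ of $M$.

The choice $\Lambda=T_xM$ shows that every $t\in[20\eta,t_0]$ is filled. Hence $t:=\hat\eta$ is filled and $t\le40\eta\le t_0$.

Suppose that $\eta>t/2$. As $M$ is connected, some $z\in M$ is at distance exactly $t/2$ from $X$. Let $x\in X$ be nearest to $z$, and let $\Lambda$ be its subspace. If $v\in\Lambda$ and $\|v\|=t$, then $x+v$ is within $t/10$ of a point of $B(x,2t)$, so $\operatorname{dist}(v,T_xM)\le\frac3{20}\|v\|$. The two subspaces have the same dimension, so this bound also holds with their roles exchanged.

Project $z-x$ onto $T_xM$ and then onto $\Lambda$. The result $v$ satisfies $\|v\|\le t/2$ and $\|z-x-v\|\le t/20+3t/40$. Thus $\operatorname{dist}(z,X)\le t/8+t/10<t/2$, a contradiction. ∎

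### S1.2 Proof of Theorem 1

Comparing volumes gives $\eta\ge n^{-1/d}/C$. By Lemma 4,
$$
\eta/\epsilon\to0,\qquad \epsilon/h\to0,\qquad h\to0,\qquad nh^d\ge n^{2/3}/C .
$$
The right side of (S4) is at most $o(1)\,n\mathbb P(B(x,t))+C\log^{3/2}n$. If $z\in B(x,2\epsilon)$, then $B(z,h-2\epsilon)\subset B(x,h)\subset B(z,h+2\epsilon)$, and all three balls have volume $(1+o(1))\omega h^d$. So there are positive numbers $\delta_n\to0$ such that, for all $x\in X$ and $z\in B(x,2\epsilon)$,

$$
\frac{A_{h-2\epsilon}f(z)}{1+\delta_n}\le\tilde f(x)\le(1+\delta_n)A_{h+2\epsilon}f(z)+\delta_n. \tag{S5}
$$

**Lower bound.** Let $s=h-2\epsilon$ and $u\in\mathcal U$. For an edge $(a,b)$, the shortest $g^*$-geodesic from $a$ to $b$ has length $(1+o(1))\|a-b\|$ and lies in $B(a,2\epsilon)$. At each of its points $z$, Lemma 1, (S3) and (S5) give
$$
|\nabla u_s(z)|\le(1+Cs)\,\phi(A_sf(z))\le(1+o(1))/\tilde\sigma_a .
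$$
Hence $|u_s(a)-u_s(b)|\le(1+o(1))\,\tilde d_{\rm loc}(a,b)$. Sum along a path, apply Lemma 1 at its endpoints, and take the supremum over $u$. For $x,y\in X\cap S$ this gives
$$
d_M(x,y)\le(1+o(1))\,\tilde d_{\rm glo}(x,y)+C\sup_SW_{2h}.
$$
The last term tends to zero, and $d_M$ is bounded on $S\times S$.

**Upper bound.** Now let $s=h+2\epsilon$ and $w_n=\phi((1+\delta_n)A_sf+\delta_n)$. By (S5) and Lemma 2, $\tilde d_{\rm glo}\le(1+o(1))d_{w_n}$. The argument of $\phi$ converges to $f$ in $L^1$, and $\phi$ is continuous with at most linear growth. By Vitali's theorem, $w_n\to\rho$ in $L^1$.

We have $A_tA_sf(x)\le CA_{2\max(t,s)}f(x)$. This follows from Fubini's theorem when $t\ge s$, and from inclusion of balls when $t<s$. By Jensen's inequality,
$$
A_tw_n(x)\le C+C\phi\big(A_{2\max(t,s)}f(x)\big).
$$
Also $s\,\phi(A_{2s}f(x))\le C\int_{2s}^{4s}\phi(A_tf(x))\,dt$. Integrating over $t$ therefore gives $J_rw_n\le C(r+W_{4r})$ once $s\le r$. With (S3), this verifies the hypothesis of Lemma 3 on every regular set, and the upper bound follows.

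Finally, almost surely each pair $x_i,x_j$ lies in one of the regular sets $S_L$. ∎

### S1.3 Proof of Theorem 2

We use a diagonal argument of the kind going back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). At each stage a cheap tube is opened. Once the estimator has detected it, the tube is made expensive by stripes too fine to be noticed at that sample size.

Since $\phi$ is continuous and not concave, there are $a,b>0$ with
$$
\phi(\bar a)<\mu:=\tfrac12(\phi(a)+\phi(b)),\qquad \bar a=\tfrac12(a+b).
$$
Label them so that $\phi(a)\le\phi(b)$. Put $H=3+2\mu/\phi(a)$, and let $\theta\in(0,\frac12)$ be small. In this proof $C$ depends only on $\phi(a)$ and $\phi(b)$.

**The densities.** Take normal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ on a ball $Q=\{|(t,y)|<HL\}$. Choose $L$ so small that coordinate lengths agree with those of $g^*$ up to a factor $1+\theta$, that $\max(a,b)|Q|\le\frac12$, and that $|Q|\le|M|/2$.

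Fix disjoint open balls $\Delta_1',\Delta_2',\dots$ in $\{|y|<\theta L\}$. Let $\chi_k$ be smooth with values in $[0,1]$, supported in $\Delta_k'$, and equal to $1$ on the concentric ball of half the radius. We will choose concentric open balls $\Delta_k\subset\{\chi_k=1\}$ and widths $\ell_k>0$ with
$$
\ell_k\big(1/L+\|\nabla\chi_k\|_\infty\big)\le\theta .
$$
Let $T_k=(0,L)\times\Delta_k$. Let $p_k(t)$ equal $a$ or $b$ according as $\lfloor t/\ell_k\rfloor$ is even or odd.

The density $f_k$ equals $p_j$ on $T_j$ for $j<k$, equals $\bar a$ on $T_k$, and equals $b$ on the rest of $Q$. The density $f_\infty$ equals $p_j$ on every $T_j$, and $b$ on the rest of $Q$. On $M\setminus Q$ each density is the positive constant that makes its total mass one. These densities are uniformly bounded, and $f_k\to f_\infty$ in $L^1$.

**The distances.** Let $U$ and $U'$ be the coordinate balls of radius $\theta L$ about $(0,0)$ and $(L,0)$. Under $f_k$, integrating the gradient bound along $T_k$ and within $U$ and $U'$ gives

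$$
d_M\le(\phi(\bar a)+C\theta)L\quad\text{on }U\times U'. \tag{S6}
$$

For $f_\infty$, consider the Lipschitz function
$$
v(t,y)=\mu t+\sum_k\chi_k(y)\int_0^t\big(\phi(p_k(\tau))-\mu\big)\,d\tau .
$$
The $k$th integral is at most $\mu\ell_k$ in absolute value. Hence $|v-\mu t|\le\mu\theta L$ and $|\nabla_yv|\le\mu\theta$. The derivative $\partial_tv$ lies in $[\phi(a),\phi(b)]$ and equals $\phi(f_\infty)$ on the tubes. Thus $|\nabla v|\le(1+C\theta)\phi(f_\infty)$ almost everywhere in $Q$. It follows that
$$
u=(1+C\theta)^{-1}\min\big\{v_+,\ \phi(a)\big((H-1)L-|(t,y)|\big)_+\big\},
$$
extended by zero, belongs to $\mathcal U$. On $U\cup U'$ the minimum equals $v_+$. So under $f_\infty$,

$$
d_M\ge(\mu-C\theta)L\quad\text{on }U\times U'. \tag{S7}
$$

Fix $\theta$ so that $\nu=\frac12(\phi(\bar a)+\mu)L$ lies strictly between the bounds in (S6) and (S7).

**The induction.** Suppose that $D_n$ is consistent for every positive density with finitely many values. Let $P_k$ be the law of the sample under $f_k$. The event $\{x_1\in U,\ x_2\in U'\}$ has probability at least $\pi_0=\min(a,b)^2|U||U'|$ under every $P_k$.

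Choose $\Delta_1$ arbitrarily. Once $f_k$ is determined, (S6) lets us choose $n_k\ge k+1$ so that
$$
G_k=\{x_1\in U,\ x_2\in U',\ D_{n_k}<\nu\}
$$
satisfies $P_k(G_k)\ge\pi_0/2$.

As $\ell_k$ and the radius of $\Delta_{k+1}$ tend to zero, $f_{k+1}$ tends to $f_k$ in the weak-star topology of $L^\infty$. The same holds for each fixed tensor power, because the powers are uniformly bounded and product functions span a dense subspace of $L^1$. We can therefore choose $\ell_k$ and $\Delta_{k+1}$ so that
$$
|P_{k+1}(G_j)-P_k(G_j)|\le2^{-k-2}\pi_0\qquad\text{for all } j\le k .
$$
Then $P_\infty(G_j)\ge\pi_0/4$ for every $j$. By (S7), the error under $f_\infty$ on $G_j$ exceeds a fixed positive number. This contradicts consistency under $f_\infty$. ∎

### S1.4 Proof of Theorem 3

Put $r=(K/(n\omega))^{1/d}$, $\beta=\sqrt{d/(d+2)}$ and $\hat\rho(x)=\beta r/\hat\sigma_x$. Then $c_n\hat d_{\rm loc}(x,y)=\|x-y\|\max\{\hat\rho(x),\hat\rho(y)\}$.

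Fix $L\ge1$ with $L^df_-\ge2$. By (S4), uniformly in $x$ and $\tau\le L$,
$$
N(x,\tau r)/K=\tau^dA_{\tau r}f(x)+o(1).
$$
So, for large $n$, every edge has length at most $Lr$, and all pairs within $(2f_+)^{-1/d}r$ of each other are joined. Applying (S4) to empty balls gives $\eta=O((\log n/n)^{1/d})=o(r)$.

The fraction of the $K$ neighbors of $x$ that lie beyond distance $t$ is $(1-N(x,t)/K)_+$. Therefore

$$
\frac{\hat\sigma_x^2}{r^2}=\int_0^L2\tau\big(1-\tau^dA_{\tau r}f(x)\big)_+\,d\tau+o(1). \tag{S8}
$$

If $f$ is replaced by a constant $a\in[f_-,f_+]$, the integral equals $\beta^2a^{-2/d}$. By monotonicity,

$$
\operatorname*{ess\,inf}_{B(x,Lr)}\rho-o(1)\le\hat\rho(x)\le\operatorname*{ess\,sup}_{B(x,Lr)}\rho+o(1). \tag{S9}
$$

Let $s=3Lr$. For $z\in B(x,2Lr)$ and $\tau\le L$, we have $\tau^d|A_{\tau r}f(x)-A_sf(z)|\le C\Omega_s(z)$. Comparing (S8) with the constant $a=A_sf(z)$ gives

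$$
|\hat\rho(x)-(A_sf(z))^{1/d}|\le C\Omega_s(z)+o(1),\qquad z\in B(x,2Lr). \tag{S10}
$$

**Proof of (a).** The functions $w_n=(A_sf)^{1/d}+C\Omega_s+o(1)$ are continuous and uniformly bounded. They converge to $\rho$ at Lebesgue points, and hence in $L^1$. By (S10) and Lemma 2, $c_n\hat d_{\rm glo}\le(1+o(1))d_{w_n}$. Apply Lemma 3 with $S=M$. ∎

**Proof of (b).** By (a), only the lower bound is needed.

*Under condition (3).* Fix $\theta>0$ and let $E=\{\Omega_s>\theta\}$. If $z\in E$ and $z'\in B(z,s)$, then
$$
\theta<2A_s|f-A_{2s}f(z')|(z)\le C\Omega_{2s}(z').
$$
Take a maximal family of points $z_l\in E$ at mutual distances greater than $2s$. The balls $B(z_l,s)$ are disjoint and lie in $\{\Omega_{2s}>\theta/C\}$. By (3), there are $o(1/s)$ of them.

Call an edge *bad* if its $g^*$-geodesic meets $E$. Both ends of a bad edge lie in one ball $B(z_l,3s)$. For $u\in\mathcal U$, the function $u_s$ is $C$-Lipschitz and within $Cs$ of $u$. On an edge $(a,b)$ that is not bad, Lemma 1, (S3), (S9) and (S10) give
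$$
|u_s(a)-u_s(b)|\le(1+C\theta+o(1))\,c_n\hat d_{\rm loc}(a,b).
$$

Follow a shortest path from $x$ to $y$. Whenever the next edge is bad, with both ends in $B(z_l,3s)$, skip to the last vertex of the path in that ball. A skip changes $u_s$ by at most $Cs$, and no ball causes two skips. All skips together thus contribute $o(1)$. Taking the supremum over $u$,
$$
d_M(x,y)\le(1+C\theta+o(1))\,c_n\hat d_{\rm glo}(x,y)+o(1).
$$
Let $n\to\infty$ and then $\theta\to0$.

*Verification of (3).* For continuous $f$, the set $E$ is empty for small $s$. For $f\in W^{1,q}$ with $q=d-1$, (S1) and Hölder's inequality give
$$
\theta^q|E|\le Cs^{d-1}\int_EA_s(|\nabla f|^q).
$$
In particular $|E|\to0$. Since $A_s(|\nabla f|^q)$ converges in $L^1$, the integral over $E$ tends to zero, which proves (3).

*For piecewise continuous $f$.* By compactness and continuity of $d_M$, it suffices to prove $\liminf c_n\hat d_{\rm glo}(y_n,z_n)\ge d_M(y,z)$ along any subsequence of data points with $y_n\to y$ and $z_n\to z$. Pass to a subsequence realizing the lower limit, and interpolate the shortest paths by $g^*$-geodesics. Their lengths are bounded, by (a) and (S9). With constant speed parametrizations, a further subsequence converges uniformly to a Lipschitz curve $\gamma$ from $y$ to $z$.

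The function $\rho_*(x)=\min\{f_Q(x)^{1/d}:Q\ni x\}$ is lower semicontinuous and equals $\rho$ almost everywhere. It is an increasing limit of positive continuous functions $w$, and (S9) gives $\hat\rho\ge w-o(1)$ for each of them. Lower semicontinuity of weighted length and monotone convergence give
$$
\liminf c_n\hat d_{\rm glo}(y_n,z_n)\ge\int_\gamma\rho_* .
$$

Let $u\in\mathcal U$. Each simplex $Q$ is a diffeomorphic image of a convex set, so $|u(x')-u(x)|\le(f_Q(x)^{1/d}+o(1))\|x'-x\|$ as $x'\to x$ within $Q$. Each set $\gamma^{-1}(Q)$ has only countably many isolated points. Hence $|(u\circ\gamma)'|\le\rho_*(\gamma)|\gamma'|$ almost everywhere, and $\int_\gamma\rho_*\ge d_M(y,z)$. ∎

**Proof of (c).** Take $M$ whose intersection with the ambient ball of radius $10$ about $0$ is a flat $d$-disc centered at $0$. Use coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ on this disc.

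*The density.* The function
$$
\Phi(\xi)=\frac1\omega\int_{\{v\in\mathbb R^d:|v|\le1\}}(1-|v|^2)\cos(\xi v_1)\,dv
$$
is real analytic, and $\Phi(0)=1-\beta^2>0$. So there are $\xi_0\ge8\pi$, $b>1$ and $\kappa>0$ with $|\Phi|\ge\kappa$ on $[\xi_0,b\xi_0]$.

Choose smooth cutoffs $\chi$ and $\zeta$ with values in $[0,1]$. The function $\chi(y)$ equals $1$ for $|y|\le2b\xi_0$ and vanishes for $|y|\ge3b\xi_0$. The function $\zeta(t)$ equals $1$ on $[-1,2]$ and vanishes outside $[-2,3]$. Let $e\in\mathbb R^{d-1}$ be a unit vector, $\ell_j=b^{-j}$, and $\chi_j(y)=\chi(y/\ell_j-He)$. Take $H$ so large that $H+3b\xi_0<b(H-3b\xi_0)$. Then the supports of the $\chi_j$ are disjoint and avoid $0$.

For $\alpha\in(0,\frac12)$, choose $j_0$ so that $\ell_{j_0}\le\alpha$ and the supports with $j\ge j_0$ lie in $\{|y|\le1\}$. Define
$$
\psi(t,y)=\zeta(t)\sum_{j\ge j_0}\chi_j(y)\cos(t/\ell_j),\qquad f=\rho_0^d\,(1+\alpha\psi),
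$$
where $\psi=0$ off the disc and the constant $\rho_0$ normalizes $f$.

The $j$th term has gradient $O(1/\ell_j)$ on a set of volume $O(\ell_j^{d-1})$. The series therefore converges in $W^{1,q}$ for $1\le q<d-1$. The function $\psi$ is smooth off $\Sigma=[-2,3]\times\{0\}$, with $|\nabla\psi|\le C/\operatorname{dist}(\cdot,\Sigma)$. So $\{\Omega_s>\theta\}$ lies within $C_\theta s$ of $\Sigma$ and has volume $O(s^{d-1})$.

*The true distance loses only $O(\alpha^2)$.* Let
$$
v(t,y)=t+\frac\alpha d\,\zeta(t)\sum_{j\ge j_0}\ell_j\chi_j(y)\sin(t/\ell_j).
$$
Then $\partial_tv=1+\alpha\psi/d+O(\alpha^2)$ and $|\nabla_yv|=O(\alpha)$, with constants independent of $\alpha$. Hence $|\nabla v|\le(1+C_0\alpha^2)(1+\alpha\psi)^{1/d}$ for some $C_0$ independent of $\alpha$. The function
$$
\rho_0(1+C_0\alpha^2)^{-1}\min\{v_+,(9-|x|)_+/2\},
$$
extended by zero, is in $\mathcal U$. With $x^0=(0,0)$ and $x^1=(1,0)$, this gives

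$$
d_M(x^0,x^1)\ge\rho_0/(1+C_0\alpha^2). \tag{S11}
$$

*The estimate loses order $\alpha$.* Put $R=r/\rho_0$, so that $R\le Lr$. For large $n$, choose $j\ge j_0$ with $\xi=R/\ell_j\in[\xi_0,b\xi_0]$. Let $x=(t,y)\in X$ be within $\eta$ of the axis $[0,1]\times\{H\ell_je\}$. Since $\eta=o(\ell_j)$, we have $\zeta\chi_j=1$ on $B(x,R)$. In (S8), restrict the integral to $\tau\le R/r$ and drop the positive part. By Fubini's theorem,
$$
\begin{aligned}
\hat\sigma_x^2&\ge R^2-\frac1{\omega r^d}\int(R^2-\|z-x\|^2)_+f(z)\,dz-o(R^2)\\
&=R^2\big(\beta^2-\alpha\Phi(\xi)\cos(t/\ell_j)-o(1)\big).
\end{aligned}
$$

The points of the axis at which $\cos(t/\ell_j)=-\operatorname{sign}\Phi(\xi)$ are spaced $2\pi\ell_j\le R/4$ apart. Move each of them to a nearest data point. At these data points, $\hat\rho\le\rho_0(1+\alpha\kappa)^{-1/2}+o(1)$. Consecutive ones are joined, because we may take $f_+=\frac32\rho_0^d$ and then $(2f_+)^{-1/d}r\ge R/2$.

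We obtain a path of Euclidean length $1+o(1)$, whose endpoints tend to $x^0$ and $x^1$. Its cost under $c_n\hat d_{\rm loc}$ is at most $\rho_0(1+\alpha\kappa)^{-1/2}+o(1)$. Fix $\alpha$ so small that this limit is strictly below the bound (S11). By (a), the triangle inequality and $d_M\le Cd_*$, a positive gap persists for all data points in sufficiently small neighborhoods $U$ of $x^0$ and $U'$ of $x^1$. Neither the gap nor the neighborhoods depend on the sequence $K$. ∎

### S1.5 Proof of Corollary 1

Let $D$ denote either estimator, and let $\varrho$ denote its vertex factor, $1/\tilde\sigma$ or $\hat\rho$. Fix $\theta\in(0,\frac14)$. By compactness there is $\delta>0$ such that $|f(z)/f(x)-1|\le\theta$ whenever $x\in F$ and $d_*(x,z)\le3\delta$. By concavity, $\rho$ satisfies the same bound. Moreover, $f$ is bounded above and below on $F$, and $F\cup S$ is regular.

For $x\in F$, let $v=\min\{d_*(x,\cdot),\delta\}$. Then $(1-\theta)\rho(x)v\in\mathcal U$, so $d_M(x,y)\ge(1-\theta)\rho(x)v(y)$. Thus $d_M$ is bounded away from zero on the pairs with $d_*(x,y)>\delta$. For those pairs the claim follows from Theorem 1 or Theorem 3(b).

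Suppose now that $d_*(x,y)\le\delta$. Then also $d_M(x,y)\le(1+\theta)\rho(x)d_*(x,y)$. By (S5) or (S9), for large $n$, $|\varrho(a)/\rho(x)-1|\le2\theta$ at all data points $a$ with $d_*(x,a)\le2\delta$. Lemma 2 gives $D(x,y)\le(1+3\theta)\rho(x)d_*(x,y)$.

Since edge lengths tend to zero, $v$ changes only along edges with both ends within $2\delta$ of $x$. Summing its increments along a path gives $D(x,y)\ge(1-3\theta)\rho(x)d_*(x,y)$. Let $\theta\to0$. ∎

### S1.6 Proof of Proposition 1

**Proof of (a).** Let $M_\infty=\mathbb S^1\times\mathbb S^{d-1}$, with angle $\vartheta\in[0,2\pi)$ on the first factor. For $k\ge0$ let $M_k=\{2^{-k}\le\vartheta\le2\pi-2^{-k}\}$. Let $\varphi=1$ on $M_0$ and on the null set $\{\vartheta=0\}$, and let $\varphi=a_k$ on $M_k\setminus M_{k-1}$, where $1\ge a_1\ge a_2\ge\dots>0$. For $k\le\infty$, give $M_k$ the density $\varphi/Z_k$ with $Z_k=\int_{M_k}\varphi$, and let $P_k$ be the law of the sample.

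Fix $e\in\mathbb S^{d-1}$. Let $U$ and $U'$ be the $g^*$-balls of radius $0.1$ about $(1.1,e)$ and $(2\pi-1.1,e)$. For finite $k$, testing with the angle clipped to $[1,2\pi-1]$ shows that the distance on $U\times U'$ is at least $3.8Z_k^{-1/d}$. On $M_\infty$ one can pass through $\vartheta=0$, so the distance is at most $2.4Z_\infty^{-1/d}\le2.4Z_k^{-1/d}$.

Put $\pi_0=|U||U'|/|M_\infty|^2$, and suppose that $D_n$ is consistent in all these models. Given $a_1,\dots,a_k$, choose $n_k\ge k+2$ so that
$$
G_k=\{x_1\in U,\ x_2\in U',\ D_{n_k}>3Z_k^{-1/d}\}
$$
has $P_k(G_k)\ge\pi_0/2$. Then take $a_{k+1}$ so small that, whatever the later choices, the laws of $n_k$ observations under $P_k$ and $P_\infty$ are within $\pi_0/4$ in total variation. Under $P_\infty$, the error at every sample size $n_k$ is at least $0.6|M_\infty|^{-1/d}$ with probability at least $\pi_0/4$, a contradiction. ∎

**Proof of (b).** In the flat disc of the manifold used for Theorem 3(c), choose disjoint balls $B(z_k,2r_k)$, and put $s_k=r_ke^{-k^2}$. For a binary sequence $(b_k)$, let
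$$
w(z)=\max\{1,\ (k^2\|z-z_k\|)^{-1}\}\qquad\text{if } s_k<\|z-z_k\|<r_k,
$$
and let $w=1$ elsewhere. When $b_k=1$, reset $w$ to $1$ on the part of the $k$th annulus inside a thin open cone $\Gamma_k$ with apex $z_k$. Since $\sum_kk^{2-2d}<\infty$, the integral $Z=\int w^d$ lies between two positive constants that do not depend on the bits or the cones. Let $f=w^d/Z$.

Consider an interior point of the core $B(z_k,s_k)$ and an interior point of the shell $B(z_k,2r_k)\setminus B(z_k,r_k)$. If $b_k=1$, their distance is at most $Cr_k$, which tends to zero. If $b_k=0$, testing with a clipped multiple of $\log\|z-z_k\|$ shows that it is at least $Z^{-1/d}$.

Choose $n_k\ge k$ so that $n_k$ observations hit both sets with probability at least $3/4$, for all bits and cones. Then make $\Gamma_k$ so thin that changing $b_k$ moves the law of these observations by at most $1/4$ in total variation, whatever the other bits and cones.

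There is $c>0$ such that, for large $k$, when both sets are hit, any estimate has maximal error at least $c$ under one of the two values of $b_k$. The probabilities of such an error under the two values therefore sum to at least $1/2$. For independent fair bits, the average error probability at sample size $n_k$ is at least $1/4$. By the reverse Fatou lemma, some sequence $(b_k)$ has error probabilities with upper limit at least $1/4$. ∎
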